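# Solving Epistemic Logic Programs with a Generator that Matches Every Certified Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Generate-and-test solvers for epistemic logic programs pay for every candidate of their generator program. This paper asks whether there is a best generator. Fix any sound proof system, and call a generator *$s$-certified* if its pruning rules, a proof that they lose no worldview, and a proof of each single rejection take at most $s$ bits apiece. We give a randomized algorithm that, for every program and every $s$, builds a generator that with high probability has no more candidates than any $s$-certified generator. It runs in polynomial time with calls to an answer set solver. Moreover, no such generator excludes more than an $\varepsilon$ fraction of the false candidates of ours, and this extends to pruning rules that inspect guessed stable models. We also characterize the question without certificates. For nondisjunctive programs and generators, a polynomial-time construction that matches every other one within a polynomial budget exists if and only if TFNP has a complete problem.

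## Introduction

Answer Set Programming (ASP) represents a search problem by a logic program whose stable models are its solutions (Gelfond and Lifschitz 1991). Epistemic logic programs (ELPs) add an operator $\mathbf K$ that lets a rule refer to all stable models at once (Gelfond 1994). For instance, the rule

$$\mathit{inspect}\leftarrow\neg\mathbf K\,\mathit{safe}$$

requests an inspection unless $\mathit{safe}$ holds in every stable model. The solutions of an ELP are called *worldviews*, and deciding whether one exists is $\Sigma^P_3$-complete (Truszczynski 2011). Current solvers either translate the program into another formalism (Bichler, Morak, and Woltran 2020; Faber and Morak 2023) or *generate and test* (Son et al. 2017; Cabalar et al. 2020). In the second approach, a generator program proposes truth values for the subjective atoms, and each candidate is checked by further calls to an ASP solver.

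Fandinno and Lillo (2025) isolated conditions that make a generator correct. They then designed a generator that propagates epistemic consequences, and showed that it has exponentially fewer candidates than its predecessor on a family of programs. One could go on adding reasoning techniques, each winning on some family. Is there a single generator that is as good as all of them?

In this paper, (i) we synthesize, in randomized polynomial time with ASP calls, a generator that with high probability has no more candidates than any generator with short certificates; (ii) we derive a solver whose expected cost is polynomial in the program size and in the certificate size and number of candidates of any certified generator, without knowing that generator; and (iii) we prove that, in the nondisjunctive case, a best polynomial-time construction without certificates exists exactly when TFNP has a complete problem. The competitors in (i) and (ii) may be tailored to the input program, and their correctness proofs may be nonconstructive.

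Our tools come from learning with an NP oracle (Bshouty et al. 1996). When a single small circuit refutes every guess, the absence of worldviews can already be detected by the methods of Cai (2007) and Fortnow et al. (2008). Juba and Meel (2025) use NP oracles to synthesize Skolem functions that are unique or have a small image. Two further difficulties arise for generators. The best competitor may leave exponentially many false candidates, and a candidate disappears only when all the generator's stable models for it are gone.

## Background

We follow the notation of Fandinno and Lillo (2025) and assume familiarity with stable models. A rule has the form $a_1\vee\dots\vee a_l\leftarrow L_1,\dots,L_j$. Each $L_i$ is a truth constant, or an atom $a$ or subjective atom $\mathbf Ka$ preceded by at most two negations. Applying $\mathbf K$ only to atoms loses no generality (their Theorem 1). A program is *objective* if it has no subjective atoms, and *nondisjunctive* if $l\le1$ in all rules. The choice rule $\{a\}\leftarrow$ abbreviates $a\leftarrow\neg\neg a$. We write $\mathit{At}(\Pi)$ for the atoms of $\Pi$, $|\Pi|$ for the length of its encoding, and $\mathrm{SM}[P]$ for the stable models of an objective program $P$.

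The set $K(\Pi)$ contains a fresh atom $\mathit{ka}$ for each $\mathbf Ka$ in $\Pi$. Let $\kappa=|K(\Pi)|$ and $k(M)=M\cap K(\Pi)$. A *guess* is a set $X\subseteq K(\Pi)$. The objective program $\Pi^X$ results from evaluating all subjective literals, taking $\mathbf Ka$ to be true exactly when $\mathit{ka}\in X$. A guess is *correct* if $\mathrm{SM}[\Pi^X]\neq\emptyset$ and

$$X=\Big\{\mathit{ka}\in K(\Pi)\ \Big|\ a\in\bigcap\mathrm{SM}[\Pi^X]\Big\},$$

and *false* otherwise. The worldviews of $\Pi$ in the sense of Gelfond (1994) are the sets $\mathrm{SM}[\Pi^X]$ for correct $X$. We represent them by their guesses.

**Definition 1** (Generator; Fandinno and Lillo 2025). An objective program $G$ is a *generator* for $\Pi$ if

- every correct guess equals $k(M)$ for some $M\in\mathrm{SM}[G]$, and
- every $M\in\mathrm{SM}[G]$ satisfies $M\cap\mathit{At}(\Pi)\in\mathrm{SM}[\Pi^{k(M)}]$.

The *candidates* of $G$ form the set $\mathit{Cand}(G)=\{k(M)\mid M\in\mathrm{SM}[G]\}$, and $\mathit{False}(G)$ contains the false ones. We count each guess once because the test depends only on the guess.

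Let $k(\Pi)$ be the result of replacing each $\mathbf Ka$ by $\mathit{ka}$. The generator $G_0(\Pi)$ adds to it the rules $\{\mathit{ka}\}\leftarrow$ and $\bot\leftarrow\mathit{ka},\neg a$. The generator $G_1(\Pi)$ further adds propagation rules for fresh atoms $\mathit{pka}$ and the constraints $\bot\leftarrow\mathit{pka},\neg\mathit{ka}$. We need one fact about it (Fandinno and Lillo 2025, Lemma 1). Every stable model $M$ of $G_0(\Pi)$ extends to a stable model of $G_0(\Pi)$ with the propagation rules, in which $\mathit{pka}$ holds only if $a\in\bigcap\mathrm{SM}[\Pi^{k(M)}]$.

We treat two settings at once. In the *nondisjunctive setting*, all programs are nondisjunctive and *checkable* means decidable in P. In the *general setting*, programs are unrestricted and *checkable* means decidable in $\mathrm P^{\mathrm{NP}}$. In both, being a stable model is checkable.

A *call* asks whether some string of polynomial length has a checkable property. This question is in NP or in $\Sigma^P_2$, respectively, so it amounts to one consistency test for an objective program of the setting (Marek and Truszczyński 1991; Eiter and Gottlob 1995). Such a string can be found bit by bit with polynomially many calls. Running times include writing a call but not answering it.

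Finally, we use the Splitting Theorem in the following form (Lifschitz and Turner 1994; Erdoğan and Lifschitz 2004). Suppose that no atom of $P$ occurs in a head of $Q$. Then the stable models of $P\cup Q$ are the sets $M\cup N$, where $M\in\mathrm{SM}[P]$ and $N$ is a stable model of $Q$ with the atoms of $P$ replaced by their values in $M$. In particular, Boolean circuits can be evaluated by *gate rules* $g\leftarrow u,v$ and $g\leftarrow\neg u$.

## Generators with Filters

A guess can claim too little knowledge or too much. The next definition separates the evidence that concerns each error.

**Definition 2.** A *witness* for a guess $X$ is a tuple $W=(M_0,(M_a)_{\mathit{ka}\in K(\Pi)})$ of stable models of $\Pi^X$ such that $a\in M_0$ whenever $\mathit{ka}\in X$, and $a\notin M_a$ whenever $\mathit{ka}\notin X$. We then call $(X,W)$ a *pair*. A *counterexample* for $X$ is a stable model of $\Pi^X$ that omits some $a$ with $\mathit{ka}\in X$.

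A witness takes $m=(\kappa+1)\,|\mathit{At}(\Pi)|$ bits.

**Lemma 1.** A guess is correct if and only if it has a witness and no counterexample.

A generator can guess witnesses by copying the program, as in manifold programs (Faber and Woltran 2011) and in the translation of Bichler, Morak, and Woltran (2020). Let $B(\Pi)$ extend $G_0(\Pi)$ as follows. For each $\mathit{ka}\in K(\Pi)$, add a copy of $k(\Pi)$ in which every $b\in\mathit{At}(\Pi)$ is renamed to $b^a$, and add the constraint $\bot\leftarrow\neg\mathit{ka},a^a$. The stable models of $B(\Pi)$ encode the pairs. We call the atoms $\mathit{ka}$, $b$ and $b^a$ *input atoms*.

Witnesses detect every missing epistemic consequence, but exponentially many false candidates can remain.

**Example 1.** Let $\varphi(x,y)$ be a circuit with inputs $x_1,\dots,x_\ell,y_1,\dots,y_j$ and output atom $o$. The program $\Pi_\varphi$ consists of its gate rules and

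$$\begin{aligned}
&x_i\leftarrow\neg\mathbf K\,\mathit{nx}_i\qquad \mathit{nx}_i\leftarrow\neg x_i&&\text{for }1\le i\le\ell\\
&\{y_i\}\leftarrow&&\text{for }0\le i\le j\\
&g\leftarrow y_0\qquad g\leftarrow o\qquad\bot\leftarrow\neg\mathbf Kg.
\end{aligned}$$

A guess without $\mathit{kg}$ admits no stable model, so it is not a candidate of any generator. The other guesses are the sets $X_x=\{\mathit{kg}\}\cup\{\mathit{knx}_i\mid x_i=0\}$ for $x\in\{0,1\}^\ell$. The stable models of $\Pi_\varphi^{X_x}$ correspond to the values of $y_0$ and $y$. Repeating one in which $y_0$ is true gives a witness. The counterexamples are those in which $y_0$ is false and $\varphi(x,y)=0$. Hence $\Pi_\varphi$ has a worldview if and only if $\exists x\forall y\,\varphi(x,y)$.

Now let $\varphi$ express $x\ne y$. Then $\Pi_\varphi$ has no worldview, while $B(\Pi_\varphi)$ has $2^\ell$ candidates. Each value of $y$ refutes only one of them.

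To remove more candidates, we place further programs on top of $B(\Pi)$.

**Definition 3** (Filter). A *filter* is an objective program $L$ with no input atom in a head. It *rejects* a pair if it has no stable model once the input atoms are replaced by their values in that pair. It is *sound* if it rejects no pair whose guess is correct. It is *oblivious* if all its input atoms belong to $K(\Pi)$.

For a list $\Lambda$ of filters, let $G_\Lambda$ be the union of $B(\Pi)$ and these filters, with their non-input atoms renamed apart.

**Proposition 1.** If all filters in $\Lambda$ are sound, then $G_\Lambda$ is a generator for $\Pi$. Its candidates are the guesses of the pairs that no filter in $\Lambda$ rejects, and $\mathit{Cand}(G_\Lambda)\subseteq\mathit{Cand}(G_1(\Pi))$.

Every generator $G$ gives a sound oblivious filter $L_G$. Rename each atom $b$ of $G$ to a fresh atom $b'$, and add $\bot\leftarrow\mathit{ka},\neg\mathit{ka}'$ and $\bot\leftarrow\neg\mathit{ka},\mathit{ka}'$ for all $\mathit{ka}\in K(\Pi)$. Then $L_G$ rejects $(X,W)$ exactly when $X\notin\mathit{Cand}(G)$.

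## Certified Generators

If $\Pi$ has no worldview, then $\{\bot\leftarrow\}$ is a generator for it. Competing with all small generators is therefore as hard as solving the program. We compete with those whose behavior can be justified.

**Definition 4** (Proof System). A *proof system* consists of two checkable predicates.

- $\mathit{Sound}(\Pi,L,\pi)$ holds only if $L$ is a sound filter for $\Pi$.
- $\mathit{Rej}(\Pi,L,X,W,\rho)$ holds only if $L$ rejects the pair $(X,W)$.

A filter $L$ is *$s$-admissible* if it is written with at most $s$ bits and $\mathit{Sound}$ holds for some $\pi$ of at most $s$ bits. It *$s$-rejects* a pair if $\mathit{Rej}$ holds for some $\rho$ of at most $s$ bits.

**Definition 5** (Certified Generator). A generator $G$ is *weakly $s$-certified* if some $s$-admissible filter $s$-rejects every pair whose guess is not a candidate of $G$. It is *$s$-certified* if this filter can be chosen oblivious.

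Each rejection proof concerns one pair, so the search through all guesses need not have a short proof. Guesses without a witness need no proof at all. Our synthesis algorithm works for every proof system, and the following two are of particular interest.

**Formal proofs.** Let $\pi$ and $\rho$ be formal proofs in ZFC, which we assume consistent. Through $L_G$, this system covers generators of any form, provided that they are small, have a short correctness proof, and have a short proof of each rejection.

**Explanations.** An *explanation* $E$ is a list of circuits, each mapping the input atoms to an interpretation of $\Pi$. Its filter $L_E$ rejects $(X,W)$ exactly when one of the circuits outputs a counterexample for $X$.

An interpretation $Y$ fails to be a counterexample in three cases: it contains every $a$ with $\mathit{ka}\in X$, it is not a model of the reduct $(\Pi^X)^Y$, or a proper subset of it is such a model. Thus $L_E$ can guess one subset per circuit and verify these conditions by gate rules. It is nondisjunctive and computable in polynomial time. It is oblivious if the circuits read only $K(\Pi)$.

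By Lemma 1, $L_E$ is sound for every $E$. In the *explanation system*, both $\pi$ and $\rho$ encode $E$. The two predicates check that $L=L_E$, and $\mathit{Rej}$ also checks that some output is a counterexample. This system involves no formal proofs.

## Generator Synthesis

There may be exponentially many admissible filters, so we cannot add them all. We select polynomially many with the following form of sampling by hashing (Jerrum, Valiant, and Vazirani 1986; Valiant and Vazirani 1986).

**Lemma 2.** Let $S\subseteq\{0,1\}^v$ be nonempty, and suppose that membership in $S$ is expressed by a call. There is a randomized polynomial-time procedure $\texttt{Sample}(S)$ with calls that either fails or returns an element of $S$. Each element is returned with probability between $2^{-9}/|S|$ and $1/|S|$.

For the current list $\Lambda$ and a guess $X$, let $S_X$ be the set of witnesses $W$ such that no filter in $\Lambda$ rejects $(X,W)$. Algorithm 1 uses the parameters

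$$\begin{aligned}
r&=\lceil2^9\ln(4(\kappa+1)/\delta)\rceil,&d&=s+1+\lceil\log_2(4r(\kappa+1)/\delta)\rceil,\\
\theta&=2^{-19}\varepsilon,&T&=\lceil2(m+1)(\kappa+1+\ln(m+1))/\theta\rceil,\\
q&=\lceil2\theta^{-2}\ln(2^{s+3}T/\delta)\rceil.
\end{aligned}$$

---

**Algorithm 1.** Synthesis of a generator.

**Input:** program $\Pi$, budget $s$, and $\varepsilon,\delta\in(0,1)$

1. Let $\Lambda$ be empty.
2. **Repeat** lines 3–4 for $\kappa+1$ rounds.
3. Let $S$ be the set of tuples $(L,X_1,\dots,X_d)$ such that $L$ is an oblivious $s$-admissible filter and each $X_i$ is a candidate of $G_\Lambda$ with a pair that $L$ $s$-rejects.
4. If $S\neq\emptyset$, run $\texttt{Sample}(S)$ $r$ times. Add to $\Lambda$ the filter of the first tuple returned, if any.
5. **Repeat** lines 6–8 for $T$ rounds.
6. Let $F=\mathit{False}(G_\Lambda)$. If $F=\emptyset$, **return** $G_\Lambda$.
7. Perform $q$ independent trials. Each draws $X$ by $\texttt{Sample}(F)$ and then $W$ by $\texttt{Sample}(S_X)$, and fails if either step fails.
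8. If some $s$-admissible filter $s$-rejects the pairs of at least $\theta q$ trials, add one such filter to $\Lambda$. Otherwise **return** $G_\Lambda$.
9. **Return** $G_\Lambda$.

---

The sets $S$, $F$ and $S_X$ are accessed through calls and are never listed. Line 3 uses the product construction of Fremont, Rabe, and Seshia (2017) to favor filters that remove many candidates. The second loop resembles the construction of a hard-core set (Impagliazzo 1995).

**Main Theorem.** Fix a proof system in either setting. Algorithm 1 runs, with calls, in time polynomial in $|\Pi|$, $s$, $1/\varepsilon$ and $\log(1/\delta)$. It always returns a generator $G^*$ for $\Pi$. With probability at least $1-\delta$, both of the following hold.

1. Every $s$-certified generator $G$ satisfies
$$|\mathit{Cand}(G^*)|\le|\mathit{Cand}(G)|.$$
2. Every weakly $s$-certified generator $G$ satisfies
$$|\mathit{False}(G^*)\setminus\mathit{Cand}(G)|\le\varepsilon\,|\mathit{False}(G^*)|,$$
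and hence $(1-\varepsilon)\,|\mathit{False}(G^*)|\le|\mathit{False}(G)|$.

Lines 1–4 alone achieve the first property, with a generator that has $O((\kappa+1)(|\Pi|+s))$ atom occurrences.

*Proof.* Only sound filters are added, so $G^*$ is a generator by Proposition 1.

Membership in $S_X$ or in $\mathit{Cand}(G_\Lambda)$ is attested by a stable model of $G_\Lambda$. By Lemma 1, membership in $F$ is attested by such a model together with a counterexample. Admissibility and $s$-rejection are attested by proofs of at most $s$ bits. Hence Lemma 2 applies to all three sets, once filters are padded to a common length, and line 8 takes polynomially many calls. All parameters are polynomially bounded, which gives the running time. Note that there are fewer than $2^{s+1}$ admissible filters.

*Property 1.* Consider a round of the first loop. For an oblivious $s$-admissible filter $L$, let $c(L)$ be the number of current candidates with a pair that $L$ $s$-rejects. Since $L$ is oblivious, adding it removes all these candidates. Let $c^*$ be the largest value of $c(L)$, and suppose that $S\ne\emptyset$. Then

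$$|S|=\sum_Lc(L)^d\ \ge\ (c^*)^d,$$

while at most $2^{s+1}(c^*/2)^d$ tuples have a filter with $c(L)<c^*/2$. By Lemma 2, the probability that one of the $r$ runs returns such a tuple is at most $r\,2^{s+1-d}$. The probability that all runs fail is at most $\exp(-r/2^9)$. Each bound is at most $\delta/(4(\kappa+1))$. Therefore, with probability at least $1-\delta/2$, every round with $S\neq\emptyset$ removes at least $c^*/2$ candidates. Assume this event.

Let $G$ be $s$-certified by a filter $L$, and let $\Delta=|\mathit{Cand}(G_\Lambda)|-|\mathit{Cand}(G)|$. Every candidate of $G_\Lambda$ has a witness, so

$$c^*\ge c(L)\ge|\mathit{Cand}(G_\Lambda)\setminus\mathit{Cand}(G)|\ge\Delta.$$

If $\Delta>0$, then $S\neq\emptyset$ and the round decreases $\Delta$ to at most $\Delta/2$. Initially $\Delta\le2^\kappa$, and adding filters never increases it. Since $\Delta$ is an integer, $\Delta\le0$ after $\kappa+1$ rounds and from then on. At that point the generator consists of $B(\Pi)$ and at most $\kappa+1$ filters, which gives the size bound.

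*Property 2.* Consider a round of the second loop with $F\neq\emptyset$. For an $s$-admissible filter $L$, define

$$\mu(L)=\frac1{|F|}\sum_{X\in F}\frac{|\{W\in S_X\mid L\ s\text{-rejects }(X,W)\}|}{|S_X|}.$$

Let $P(L)$ be the probability that a trial returns a pair that $L$ $s$-rejects. Applying Lemma 2 to both steps of a trial gives

$$2^{-18}\mu(L)\le P(L)\le\mu(L).\tag{1}$$

Condition on the earlier rounds. By Hoeffding's inequality, the observed frequency among the $q$ trials differs from $P(L)$ by $\theta/2$ or more with probability at most

$$2\exp(-q\theta^2/2)\le\frac{\delta}{2^{s+2}T}.$$

With probability at least $1-\delta/2$, this happens for no filter in any round. Assume this event.

Suppose that the algorithm returns in line 8. Then every admissible $L$ has $P(L)<3\theta/2$, and so $\mu(L)<\varepsilon$ by (1). Let $G$ be weakly $s$-certified by $L$. For each $X\in F\setminus\mathit{Cand}(G)$, the filter $s$-rejects all pairs of $X$. Hence $|F\setminus\mathit{Cand}(G)|\le\mu(L)|F|\le\varepsilon|F|$, as required.

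If the algorithm returns in line 6, the property is trivial. It remains to show that no false candidate is left when line 9 is reached. A round may remove witnesses without removing any candidate, so we measure progress by

$$\Phi=\sum_{X\in F}\big(1+\ln|S_X|\big).$$

Since $1\le|S_X|\le2^m$, we have $|F|\le\Phi\le(m+1)|F|$. Suppose that the added filter $L$ rejects a fraction $f$ of $S_X$. If $f<1$, the term of $X$ decreases by $-\ln(1-f)\ge f$. If $f=1$, the term disappears, and it was at least $1$. Hence $\Phi$ decreases by at least $\mu(L)|F|$.

The added filter satisfies $\mu(L)\ge P(L)\ge\theta/2$. Thus each round multiplies $\Phi$ by at most $1-\theta/(2(m+1))$. After $T$ rounds,

$$\Phi\le(m+1)\,2^\kappa\exp\big(-\kappa-1-\ln(m+1)\big)<1,$$

so there is no false candidate. ∎

A solver does not need to know a suitable budget in advance.

**Corollary 1.** Fix a proof system. There is a randomized solver with calls that receives only $\Pi$ and always lists exactly its correct guesses. For every $s$ and every weakly $s$-certified generator $G$ for $\Pi$, its expected running time is bounded by a fixed polynomial in $|\Pi|+s+|\mathit{Cand}(G)|$.

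## Comparison with Existing Techniques

This section uses only the explanation system.

**Propagation.** By Proposition 1, every candidate of $G^*$ is a candidate of $G_1(\Pi)$. For the program of Example 1 with $x\ne y$, the generator $G_1$ has $2^\ell$ candidates. Consider the circuit that reads $x$ from the guess, sets $y=x$ and $y_0=0$, and evaluates the remaining atoms. It outputs a counterexample for every $X_x$. Hence, for a budget polynomial in $\ell$, the generator $G^*$ has no candidates with high probability.

**Counterexample-guided refinement.** Refinement adds a constraint after each failed test (Janota et al. 2016). Suppose that each constraint comes with a circuit that maps the guesses it excludes to counterexamples, at least when they have a witness. A typical circuit fixes the choices of an earlier counterexample and recomputes the other atoms. Starting from $G_1(\Pi)$, the final generator of such a run is certified, with a budget polynomial in $|\Pi|$ and the total size of the circuits. Corollary 1 thus competes with the luckiest run. In Example 1, refinement by fixed values of $y$ needs $2^\ell$ steps, a known weakness of this method (Janota 2018).

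**Decomposition.** Some programs fall into parts that interact only through subjective atoms. Hecher, Morak, and Woltran (2020) exploit related structure by dynamic programming. Algorithm 1 benefits from such parts without searching for them.

**Proposition 2.** Let $\Pi=\Pi_1\cup\dots\cup\Pi_t$, and let $A_j$ contain the atoms that occur in $\Pi_j$ outside subjective literals. Let $K_j$ contain each $\mathit{ka}\in K(\Pi)$ such that $\mathbf Ka$ occurs in $\Pi_j$ or $a\in A_j$. Suppose that the sets $A_j$ are pairwise disjoint and $|K_j|\le c$ for all $j$. Then $\Pi$ has a weakly $s$-certified generator without false candidates, with $s$ polynomial in $2^c|\Pi|$.

**Translation to quantified Boolean formulas.** By Lemma 1, a nondisjunctive program has a worldview exactly when

$$\exists X,W\ \forall Y\ \big[(X,W)\text{ is a pair and }Y\text{ is not a counterexample for }X\big].$$

Put the matrix in clausal form, with the auxiliary variables quantified innermost. If the formula is false, a Herbrand function for $Y$ is an explanation that rejects every pair. Such a circuit can be extracted in polynomial time from a Q-resolution refutation (Balabanov and Jiang 2012). The solver of Corollary 1 therefore refutes $\Pi$ in expected time, with calls, polynomial in $|\Pi|$ and the length of the shortest refutation in any calculus with this extraction property.

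## Limits of Generator Synthesis

The Main Theorem relies on calls, randomness, soundness proofs and rejection proofs. We now show what removing each would imply. Throughout this section we work in the nondisjunctive setting.

Call an algorithm *refuting* if it runs in time polynomial in $|\Pi|+s$, always returns a generator for $\Pi$, and has the following property. Whenever some $s$-certified generator has no candidates, neither does its output, with probability at least $2/3$. Algorithm 1 with $\varepsilon=\delta=1/3$ is refuting.

**Proposition 3.**

1. If the explanation system has a refuting algorithm without calls, then $\mathrm{coNP}\subseteq\mathrm{AM}$.
2. If it has a deterministic refuting algorithm with calls, then $\mathrm S^P_2\subseteq\mathrm P^{\mathrm{NP}}$.
3. If the formal system has a refuting algorithm when every sound filter of at most $s$ bits counts as $s$-admissible, then $\Sigma^P_2\subseteq\mathrm{BPP}^{\mathrm{NP}}$.
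4. If every proof system has a refuting algorithm when every rejection counts as an $s$-rejection, then $\Sigma^P_2\cap\Pi^P_2\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

The first and third conclusions collapse the polynomial hierarchy (Boppana, Håstad, and Zachos 1987; Yap 1983). The second may well be true. By padding and the result of Li (2024), however, proving it would give near-maximum circuit lower bounds for $\mathrm E^{\mathrm{NP}}$.

Item 3 concerns competitors chosen separately for each program. A more modest goal is to match, without any proofs, the competitors computed uniformly from the program, as $G_0$ and $G_1$ are. A *construction* is a polynomial-time function that maps every $\Pi$ to a generator $G(\Pi)$. A *tunable construction* maps $\Pi$ and a budget $t$ to a generator $U(\Pi,t)$, in time polynomial in $|\Pi|+t$. Neither makes calls.

TFNP consists of the polynomial-time decidable relations $R$ in which every instance has a solution and solutions have polynomial length (Megiddo and Papadimitriou 1991). A relation $R$ *reduces* to $R'$ if there are polynomial-time functions $f$ and $g$ such that $R'(f(w),v)$ implies $R(w,g(w,v))$.

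**Theorem 1.** In the nondisjunctive setting, the following are equivalent.

1. TFNP has a complete problem.
2. There is a tunable construction $U$ such that, for every construction $G$, some polynomial $p$ satisfies
$$\mathit{Cand}(U(\Pi,t))\subseteq\mathit{Cand}(G(\Pi))\quad\text{for all }\Pi\text{ and }t\ge p(|\Pi|).$$
3. There is a tunable construction $U$ such that, for every construction $G$, some polynomial $p$ satisfies
$$|\mathit{Cand}(U(\Pi,p(|\Pi|)))|\le p\big(|\Pi|+|\mathit{Cand}(G(\Pi))|\big)\quad\text{for all }\Pi.$$

Pudlák (2017) conjectures that TFNP has no complete problem. If so, no tunable construction is even polynomially competitive with all others. Our proof follows the pattern of results that relate optimal algorithms, optimal proof systems and complete problems (Krajíček and Pudlák 1989; Beyersdorff, Köbler, and Messner 2009).

## Conclusions

For every epistemic logic program, a generator with no more candidates than any $s$-certified one can be synthesized, with high probability, in polynomial time with ASP calls. The resulting solver is polynomially competitive with propagation, with refinement backed by counterexamples, and with decomposition into small parts. Without certificates, the existence of a best nondisjunctive construction is equivalent to the existence of a TFNP-complete problem.

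These results measure candidates and calls, and we have not implemented the algorithm. Its overhead is polynomial, whereas that of $G_1$ is linear, and its calls search for filters and may be hard in practice. Since a proof system may restrict the shape of filters, a natural next step is to evaluate the algorithm with small languages of explanations.

## Proof of Results

**Proof of Lemma 1.** A correct guess $X$ has no counterexample. To obtain a witness, let $M_0$ be any stable model of $\Pi^X$. For $\mathit{ka}\notin X$, let $M_a$ be a stable model that omits $a$, and otherwise let $M_a=M_0$.

Conversely, a witness shows that $\mathrm{SM}[\Pi^X]\ne\emptyset$ and that each $a$ with $\mathit{ka}\notin X$ is missing from some stable model. If there is no counterexample, each $a$ with $\mathit{ka}\in X$ belongs to all of them. ∎

**Proof of Proposition 1.** Split $B(\Pi)$ with the choice rules for $K(\Pi)$ at the bottom. Once a guess $X$ is fixed, the copies of $k(\Pi)$ become copies of $\Pi^X$ over disjoint atoms. The added constraints are the conditions of Definition 2. Thus the stable models of $B(\Pi)$ encode exactly the pairs.

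The filters share only input atoms, which do not occur in their heads. By splitting again, a pair extends to a stable model of $G_\Lambda$ exactly when no filter rejects it, and all stable models arise in this way. A correct guess has a witness by Lemma 1, and sound filters do not reject the resulting pair. The restriction of a stable model to $\mathit{At}(\Pi)$ is $M_0\in\mathrm{SM}[\Pi^X]$. Hence $G_\Lambda$ is a generator.

Finally, let $(X,W)$ be a pair. Then $X\cup M_0$ is a stable model of $G_0(\Pi)$. In its extension by the propagation rules, $\mathit{pka}$ holds only if $a$ belongs to all stable models of $\Pi^X$. For $\mathit{ka}\in K(\Pi)$, this gives $a\in M_a$ and so $\mathit{ka}\in X$. The constraints of $G_1(\Pi)$ are therefore satisfied. ∎

**Proof of Lemma 2.** A *cell of level $j$* is a set $S\cap h^{-1}(0)$, where $h:\mathbb F_2^v\to\mathbb F_2^j$ is a uniformly random affine map. Draw independent cells of levels $0,\dots,v+2$, and let $j_0$ be the least level whose cell is empty. Fail if there is none. Then draw a fresh cell of level $j_0+4$. Return its element if it has exactly one, and fail otherwise. These steps take polynomially many calls.

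Let $N=|S|$, and fix $x\in S$ and a level $j$. The values of $h$ at any three distinct points are independent and uniform. Given $h(x)=0$, the number $Z$ of other elements in the cell is thus a sum of pairwise independent indicators, with mean $\lambda=(N-1)2^{-j}$. Markov's inequality gives $\Pr[Z=0]\ge1-\lambda$. Since $\mathbb E[Z^2]\le\lambda+\lambda^2$, the Cauchy–Schwarz inequality gives $\Pr[Z=0]\le1/(1+\lambda)$. Hence

$$2^{-j}(1-\lambda)\le\Pr[\text{the cell is }\{x\}]\le\frac1{2^j+N-1}\le\frac1N.\tag{2}$$

This holds for every $j$, which proves the upper bound.

By Chebyshev's inequality, a cell of level $j$ is empty with probability at most $2^j/N$. These probabilities sum to at most $1/4$ over the levels with $2^j\le N/8$. The cell of level $\lceil\log_2N\rceil+2$ is nonempty with probability at most $1/4$. So, with probability at least $1/2$, the level $j_0$ exists and $N/8<2^{j_0}<8N$. In that case $j=j_0+4$ satisfies $2N<2^j<128N$, and the left side of (2) is at least $1/(256N)$. ∎

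**Proof of Corollary 1.** For $t=2,4,8,\dots$, run Algorithm 1 with budget $t$, $\varepsilon=1/2$ and $\delta=2^{-t}$. Use calls to list up to $t+1$ candidates of the result. If there are at most $t$, output those without a counterexample and stop. The output is correct by Lemma 1 and Proposition 1, and the solver stops at the latest when $t\ge2^\kappa$.

Let $G$ be weakly $s$-certified, and let $t\ge\max(s,2|\mathit{Cand}(G)|)$. All generators have the same correct candidates. By the Main Theorem, $|\mathit{Cand}(G^*)|\le2|\mathit{Cand}(G)|\le t$ with probability at least $1-2^{-t}$. Hence stage $2t$ is reached with probability at most $2^{-t}$. Stage $t$ takes time polynomial in $|\Pi|+t$, and summing over the stages gives the bound. ∎

**Proof of Proposition 2.** Consider a part $j$ and a set $X_j\subseteq K_j$. Suppose that $\Pi_j^{X_j}$ has a stable model that omits some $a\in A_j$ with $\mathit{ka}\in X_j$. Fix one such model $N$, and include in $E$ the circuit that outputs $(M_0\setminus A_j)\cup N$. The resulting explanation has size polynomial in $2^c|\Pi|$.

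Let $(X,W)$ be a pair with $X$ false. By Lemma 1, some stable model $Y$ of $\Pi^X$ omits an atom $a$ with $\mathit{ka}\in X$. Since $a\in M_0$, it occurs in a head, so $a\in A_j$ for some $j$. The stable models of $\Pi^X$ are the unions of stable models of its parts. Thus $Y\cap A_j$ shows that a circuit was included for $j$ and $X\cap K_j$, and the output of that circuit is a counterexample for $X$.

Hence $L_E$ rejects exactly the pairs with a false guess. The generator $G_{(L_E)}$ has no false candidate and is weakly certified by $L_E$. ∎

In the remaining proofs, a program $\Pi_w$ is a program of Example 1 extended by facts over fresh atoms that spell out a string $w$. The facts do not affect the analysis of the example, and they allow $w$ to be recovered from the program.

**Proof of Proposition 3.** In each case we run the algorithm with a sufficiently large polynomial budget. Its output has a stable model whenever the input has a worldview. We show that otherwise $\{\bot\leftarrow\}$ is certified, so that the output has no stable model with probability at least $2/3$.

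*Item 1.* Given a formula $\psi(y)$, take $\Pi_\varphi$ with $\ell=0$ and $\varphi=\neg\psi$. It has a worldview exactly when $\psi$ is unsatisfiable. Otherwise a constant circuit outputs a counterexample. We obtain a randomized reduction from unsatisfiability to a problem in NP, so $\mathrm{coNP}\subseteq\mathrm{AM}$.

*Item 2.* For a language in $\mathrm S^P_2$, each input yields a circuit $\varphi$ such that $\exists x\forall y\,\varphi$ holds for members and $\exists y\forall x\,\neg\varphi$ holds for nonmembers. In the second case, consider the circuit that reads $x$ from the guess, fixes this $y$ and $y_0=0$, and evaluates the remaining atoms. Its filter is oblivious and rejects every pair of $\Pi_\varphi$. One further call on the output decides the language.

*Item 3.* If $\exists x\forall y\,\varphi$ is false, the filter $\{\bot\leftarrow\}$ is sound for $\Pi_\varphi$. It rejects every pair, with formal proofs of polynomial length. One further call thus decides a $\Sigma^P_2$-complete problem with bounded error.

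*Item 4.* Take a language in $\Sigma^P_2\cap\Pi^P_2$. Write membership of $w$ as $\exists x\forall y\,\varphi_w$ and nonmembership as $\exists u\forall z\,\psi_w$. Build $\Pi_w$ from $\varphi_w$. Let the filter $L_{w,u}$ guess $z$ and require $\psi_w(u,z)=0$. If it rejects a pair, then $w$ is a nonmember and $\Pi_w$ has no correct guess. So it is sound for $\Pi_w$. Take the proof system that admits exactly these filters, with $\pi=u$. For a nonmember, one of them rejects every pair, and we conclude as in item 3. ∎

**Proof of Theorem 1.** For a generator $G$ and a pair $(X,W)$, an *answer* is either a stable model $M$ of $G$ with $k(M)=X$ or a counterexample for $X$, tagged with its kind. Answers can be checked in polynomial time. Every pair has an answer: if $X$ has no counterexample, it is correct by Lemma 1 and hence a candidate.

*Statement 1 implies statement 2.* Let $R^*$ be complete for TFNP, and let $(f_i,g_i)_{i\ge1}$ be a standard enumeration of all pairs of Turing machines. Given $\Pi$ and $t$, define a filter $L_i$ for each $i\le t$ as follows. On a pair $(X,W)$, let $z=(\Pi,X,W)$. Let $u$ be the output of $f_i$ on $z$ if it halts within $t$ steps, and the empty string otherwise. The filter guesses a string $v$ and requires two conditions:

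- $R^*(u,v)$ holds;
- $g_i(z,v)$ does not output a tagged counterexample for $X$ within $t$ steps.

Both conditions are computed by a circuit that can be built in time polynomial in $|\Pi|+t$. So $L_i$ consists of choice rules, gate rules and one constraint. It is sound, because $u$ has a solution and a correct guess has no counterexample. By Proposition 1, $U(\Pi,t)=G_{(L_1,\dots,L_t)}$ is a tunable construction.

Now let $G$ be a construction. Let $R_G$ be the problem of finding an answer for $G(\Pi)$ on input $(\Pi,X,W)$. Inputs that do not encode a program and one of its pairs have the empty solution. Then $R_G$ is in TFNP, so some $(f_i,g_i)$ reduces it to $R^*$. Let $p(|\Pi|)$ bound $i$ and the running times of both machines on the relevant inputs, and let $t\ge p(|\Pi|)$.

If $X\notin\mathit{Cand}(G(\Pi))$, every answer for a pair $(X,W)$ is a counterexample. Thus $g_i(z,v)$ is a counterexample for every solution $v$ of $u$, and $L_i$ rejects the pair. By Proposition 1, $X\notin\mathit{Cand}(U(\Pi,t))$.

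*Statement 2 implies statement 3.* Enlarge $p$ so that $p(N)\ge N$ for all $N$.

*Statement 3 implies statement 1.* Let $R_U$ be the following problem: given $\Pi$, a budget $t$ in unary and a list of pairs, find an answer for $U(\Pi,t)$ on each pair. Malformed inputs have the empty solution. This problem is in TFNP, and we show that it is complete.

Let $R$ be in TFNP. For an instance $w$, let $\varphi_w(x,y)$ be a circuit that ignores its $|w|$ inputs $x$ and is false exactly when $y$ encodes a solution of $w$. Build $\Pi_w$ from $\varphi_w$. Since $w$ has a solution, $\Pi_w$ has no worldview. Therefore the function that maps each $\Pi_w$ to $\{\bot\leftarrow\}$, and every other $\Pi$ to $G_0(\Pi)$, is a construction.

Let $p$ be the polynomial that statement 3 provides for it, and let $N=p(|\Pi_w|)$. Then $U(\Pi_w,N)$ has at most $N$ candidates, and $N<2^{|w|}$ for all but finitely many $w$. For these $w$, form the instance of $R_U$ that consists of $\Pi_w$, the budget $N$, and $N+1$ pairs with distinct guesses $X_x$. Their witnesses can be computed in polynomial time as in Example 1.

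One of these guesses is not a candidate. So every solution of the instance contains a counterexample, whose atoms $y$ encode a solution of $w$. The finitely many remaining instances are solved by a table. Hence $R$ reduces to $R_U$. ∎
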